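# Embeddings Are Optimal Convex Surrogates up to Quadratic Dimension, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate a convex surrogate can be when its prediction dimension is too small for consistency. The setting is structured prediction with $m$ output variables and a target loss built from an arbitrary finite family of local factors. The simplest embedding encodes each variable by indicators and takes convex envelopes, giving a polyhedral loss of dimension $O(m)$. We prove that it is optimal among all convex surrogates of dimension $o(m^2/\log^2 m)$: it achieves every additive or multiplicative guarantee that any of them achieves, through any link. The same method shows that, for ranking and clustering from pairwise labels, no convex surrogate in this range beats random guessing in the worst case.

The quadratic threshold is sharp up to logarithms. For every $J$, there are a target and a guarantee for which a convex surrogate of dimension $O(m^2\log m)$ suffices, while embeddings need dimension $\Omega(m^J)$. For embeddings, the growth exponent of the optimal dimension is always an integer. For general convex surrogates, the closure of the set of exponents is $\{0,1\}\cup[2,\infty)$.

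## 1 Introduction

A learner facing a discrete prediction problem usually fits a model with $d$ real outputs under a convex surrogate loss, and decodes these outputs with a link function. In structured prediction, where a report assigns values to $m$ variables, one would like $d$ to be comparable to $m$. Consistency can demand far more. Ranking $m$ items from pairwise preferences, for example, requires $d=\Omega(m^2)$ [21]. When consistency is too expensive, which surrogate should one use, and how much must one lose?

Finocchiaro, Frongillo and Waggoner [12] study the method of *embedding* the reports as points of $\mathbb R^d$ and convexifying the loss. They prove that a minimizable surrogate $L$ embeds a target $\ell$ exactly when their Bayes risks $\underline L$ and $\underline\ell$ agree. They close by asking how the dimension needed by embeddings compares with that needed by arbitrary convex surrogates. We study this comparison at every level of accuracy, for losses built from local factors.

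Fix $\alpha\ge1$ and $\beta\ge0$. A surrogate and link are *$(\alpha,\beta)$-calibrated* if minimizing the surrogate always gives expected target loss at most $\alpha\underline\ell+\beta$. A surrogate *$(\alpha,\beta)$-embeds* the target if $\underline L\le\underline\ell\le\alpha\underline L+\beta$. Let $\mathrm{cal}(m)$ and $\mathrm{emb}(m)$ be the least dimensions of convex surrogates with these properties. We allow randomized links, and then $\mathrm{cal}(m)\le\mathrm{emb}(m)$.

There is a natural hierarchy $L^0,L^1,L^2,\dots$ of polyhedral surrogates, in which $L^j$ predicts the marginals of all sets of at most $j$ variables (§2.3). Call the least $k$ such that $L^k$ $(\alpha,\beta)$-embeds the target for all $m$ the *order* of $(\alpha,\beta)$. We first show that no embedding improves on this hierarchy by more than a constant factor (§3).

**Theorem 1.** *For every factor family and every $(\alpha,\beta)$ of order $k\ge1$, we have $\mathrm{emb}(m)=\Theta(m^k)$.*

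Our main result is that the first two levels are optimal among all convex surrogates (§4).

**Theorem 2.** *For every factor family and every $(\alpha,\beta)$ of order $k$:*

1. *if $k=0$, then $\mathrm{cal}(m)=0$;*
2. *if $k=1$, then $\mathrm{cal}(m)$ is $\Omega(m/\log m)$ and $O(m)$;*
3. *if $k\ge2$, then $\mathrm{cal}(m)=\Omega(m^2/\log^2m)$.*

Thus, once there is room for $L^1$, further outputs do not help until there are almost $m^2$ of them. Throughout this range, the best additive guarantee valid for all $m$ is exactly the mismatch of Bayes risks,
$$\sup_{m,p}\ \big(\underline\ell(p)-\underline{L^1}(p)\big).$$
The lower bounds assume no smoothness, boundedness or minimizability of the surrogate, and nothing about the link. For pairwise factors the order is at most two, so the theorem gives the whole trade-off between dimension and accuracy, up to logarithms in the dimension. We apply the method to ranking, clustering and the Potts model in §5.

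The agreement between embeddings and general surrogates ends at quadratic dimension (§6).

**Theorem 3.** *Fix $\beta\in(0,1/2)$.*

1. *For every integer $J$, there are a factor family and an $\alpha$ with $\mathrm{cal}(m)=O(m^2\log m)$ and $\mathrm{emb}(m)=\Omega(m^J)$.*
2. *For every rational $\rho\ge2$ and every $\eta>0$, there are a factor family and an $\alpha$ with $m^{\rho-o(1)}\le\mathrm{cal}(m)\le m^{\rho+\eta+o(1)}$.*

Define the exponent of a sequence $d(m)$ as $\limsup_m\log(1+d(m))/\log m$. By these theorems, the exponents of $\mathrm{emb}$ are integers, while those of $\mathrm{cal}$ have closure $\{0,1\}\cup[2,\infty)$. The value $0$ occurs for $\beta=1$, and the value $1$ occurs for exact calibration with Hamming factors.

**Related works.** Ramaswamy and Agarwal [21] introduced the convex calibration dimension. They bounded it below using the fact that an optimal surrogate report remains optimal on an affine set of codimension at most $d$; see also [14]. Zhang [26, 27] recently applied this method to the $F_1$ and Jaccard losses. These lower bounds concern exact calibration. Embedding dimension was introduced in [13], where embeddings are shown to be as powerful as convex surrogates in dimension one. Guarantees for inconsistent surrogates appear in [20, 23], and Nueve et al. [18] trade dimension against consistency for multiclass classification.

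The closest work to Theorem 2 is by Feldman, Perkins and Vempala [10] and Feldman, Guzmán and Vempala [9]. They bound the dimension of convex relaxations of planted constraint satisfaction problems through statistical queries, assuming bounded losses and a quantitative gap in the optimal value. We also use planted distributions. To handle arbitrary surrogates, we modify them so that they share a minimizer exactly.

Minimizing $L^1$ amounts to solving the basic linear programming relaxation, whose exactness was characterized by Thapper and Živný [24]. Its integrality gap is known to be the threshold for constant-time algorithms [25] and multi-pass streaming [8]. Theorem 1 parallels the optimality of Sherali–Adams among linear programs [4], and its proof adapts the pattern matrix method [22]. Here, however, only the number of variables is restricted. We credit the tools behind Theorem 3 in §6.

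## 2 Setting

### 2.1 Notation and Losses

Let $\mathcal Y$ be a finite label set and $\Delta_{\mathcal Y}$ the set of distributions on it. A loss is a map $L:\mathcal R\to\mathbb R^{\mathcal Y}_+$, with Bayes risk $\underline L(p)=\inf_u\langle p,L(u)\rangle$. A surrogate of dimension $d$ has $\mathcal R=\mathbb R^d$. It is convex, or polyhedral, if each coordinate is.

A target loss $\ell$ has finitely many reports and takes values in $[0,1]^{\mathcal Y}$. We extend it linearly to distributions over reports. Vector inequalities are coordinatewise, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_h$ is the $L_h$ norm of a random variable.

**Definition 1 (Factor loss).** A *factor family* is a nonempty finite set $\mathcal F$ of functions $f:D^{r_f}\to[0,1]$ over a finite alphabet $D$. Write $q=|D|$ and $r=\max_f r_f$. For $m\ge r$, the labels in $\mathcal Y_m$ are the pairs $(f,S)$, where $f\in\mathcal F$ and $S$ is a tuple of $r_f$ distinct elements of $[m]$. The target loss is
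$$\ell_m(x)_{(f,S)}=f(x_S),\qquad x\in D^m.$$

A label is thus a piece of local supervision, and a label distribution is a weighted factor graph. One may also admit labels that average several factors. Extending the losses linearly shows that this changes none of our results. We often drop the subscript $m$. Asymptotic constants may depend on everything except $m$ and the surrogate.

We use two standard facts about a function $g$ of independent finite-valued random variables [19, Chapters 8 and 10]. First, $g$ has an orthogonal decomposition $g=\sum_Ug_U$, where the component $g_U$ depends only on the variables in $U$ and has mean zero in each of them. Second, if $g_U=0$ for $|U|>j$ and each value of each variable has probability at least $\mu_0$, then
$$\|g\|_h\le(h/\mu_0)^{j/2}\|g\|_2\qquad(h\ge2).\tag{1}$$

### 2.2 Calibration and Links

A link $\psi$ maps $\mathbb R^d$ to distributions over target reports. A sequence $(u_t)$ is *minimizing for $p$* if $\langle p,L(u_t)\rangle\to\underline L(p)$.

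**Definition 2.** The pair $(L,\psi)$ is *$(\alpha,\beta)$-calibrated* if, for every $p$ and every minimizing sequence for $p$,
$$\limsup_t\ \langle p,\ell(\psi(u_t))\rangle\le\alpha\underline\ell(p)+\beta.$$

For deterministic links, $(1,0)$-calibration is ordinary calibration. Randomization plays a small role: it can be removed from our upper bounds at the cost of a logarithmic factor in dimension and an arbitrarily small increase in $\beta$ (Appendix B).

### 2.3 Embedding

**Definition 3.** A convex surrogate $L$ *$(\alpha,\beta)$-embeds* $\ell$ if $\underline L\le\underline\ell\le\alpha\underline L+\beta$ on $\Delta_{\mathcal Y}$.

For minimizable $L$, the case $(1,0)$ is embedding in the sense of [12, Proposition 2]. A link comes from the usual duality between integrality gaps and rounding [3].

**Lemma 1.** *If $L$ $(\alpha,\beta)$-embeds $\ell$, there is a link such that, for all $u$ and $p$,*
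$$\langle p,\ell(\psi(u))\rangle\le\alpha\underline\ell(p)+\beta+\alpha\big(\langle p,L(u)\rangle-\underline L(p)\big).$$

*Proof.* For each $u$, we have $\max_p\min_x\langle p,\ell(x)-\alpha L(u)\rangle\le\beta$. The minimax theorem gives a distribution $\psi(u)$ with $\ell(\psi(u))\le\alpha L(u)+\beta\mathbf 1$. Now use $\underline L\le\underline\ell$. ∎

**Construction 1 (Envelope of level $j$).** Fix $o\in D$. Let $\varphi_j(x)$ list the indicators of the events $x_U=c$, for $1\le|U|\le j$ and $c\in(D\setminus\{o\})^U$. On $M=\operatorname{conv}\varphi_j(D^m)$, define
$$L^j(u)_y=\min\{\ell(\lambda)_y:\ \lambda\in\Delta_{D^m},\ \mathbb E_\lambda\varphi_j=u\}.$$
Each coordinate is a maximum of finitely many affine functions, and this formula extends it to the whole space. Finally add $C\operatorname{dist}_\infty(u,M)$, where $C$ is a common Lipschitz constant of these extensions.

The loss vector at any point dominates the one at a nearest point of $M$. Hence $L^j$ is a nonnegative polyhedral surrogate whose minima are attained on $M$. Its dimension is $O(m^j)$, and is $0$ for $j=0$ and $(q-1)m$ for $j=1$. Its Bayes risk is
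$$\underline{L^j}(p)=\min\sum_yp_y\,\ell(\lambda_y)_y,\tag{2}$$
where the distributions $\lambda_y$ on $D^m$ must have the same marginals on every set of at most $j$ variables.

It follows that $\underline{L^0}\le\underline{L^1}\le\dots\le\underline{L^r}=\underline\ell$, so the order of $(\alpha,\beta)$ is at most $r$. The order exceeds $j$ exactly when the following object exists.

**Definition 4 (Witness).** A *witness of level $j$* consists of a number of variables $m_0$, a distribution $p$ on $\mathcal Y_{m_0}$, and distributions $(\lambda_y)$ feasible in (2), such that
$$\gamma:=\underline\ell(p)-\alpha\sum_yp_y\,\ell(\lambda_y)_y-\beta>0.$$

Given a witness, we select $m_0$ disjoint groups of $s=\lfloor m/m_0\rfloor$ variables from $[m]$. A *transversal* $t\in[s]^{m_0}$ picks one variable from each group. We write $x_t\in D^{m_0}$ for the restriction of $x$ to $t$, and $y^t$ and $p^t$ for the copies of $y$ and $p$ on $t$. Note that $\underline{\ell_m}(p^t)=\underline{\ell_{m_0}}(p)$.

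## 3 Embeddings and Convex Envelopes

An embedding of dimension much less than $m^{j+1}$ barely distinguishes the distributions of a level-$j$ witness placed on a random transversal. We correct them slightly so that it cannot distinguish them at all.

*Proof of Theorem 1.* Construction 1 gives the upper bound. For the lower bound, take a witness of level $k-1$, and suppose $L$ has dimension $d$ and $(\alpha,\beta)$-embeds $\ell_m$.

The set $L(\mathbb R^d)+\mathbb R^{\mathcal Y}_+$ is convex. Since $\underline L\le\underline\ell$, the separation theorem places every $\ell(x)$ in its closure. So for any $\delta>0$ there is $\varphi:D^m\to\mathbb R^d$ with $L(\varphi(x))\le\ell(x)+\delta\mathbf 1$.

Give $D^m$ the uniform measure, and let $\Pi$ be the orthogonal projection onto the span of $1,\varphi_1,\dots,\varphi_d$. For $y\in\mathcal Y_{m_0}$, define the density $h_{y,t}(x)=q^{m_0}\lambda_y(x_t)$. Fix a label $y_0$ and set $g_{y,t}=h_{y,t}-h_{y_0,t}$.

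As the marginals of the $\lambda_y$ agree, $g_{y,t}$ has components only on subsets of $t$ of size at least $k$. A fixed set of that size lies in a uniform transversal with probability at most $s^{-k}$. For any function $e$ with $\|e\|_2=1$, Cauchy–Schwarz therefore gives
$$\mathbb E_t\langle e,g_{y,t}\rangle^2\le q^{2m_0}\,\mathbb E_t\sum_{U\subseteq t,\ |U|\ge k}\|e_U\|_2^2\le q^{2m_0}s^{-k}.$$
Summing over an orthonormal basis of the range of $\Pi$, we find a transversal $t$ with
$$\sum_y\|\Pi g_{y,t}\|_1\le\epsilon:=|\mathcal Y_{m_0}|\,q^{m_0}\sqrt{(d+1)/s^k}.$$

Put $c=\sum_y|\Pi g_{y,t}|$ and $h'_y=h_{y,t}-\Pi g_{y,t}+c$. Then $h'_y\ge h_{y,t}\ge0$, and $\Pi h'_y=\Pi(h_{y_0,t}+c)$ does not depend on $y$. Thus all $h'_y$ have the same mass $1+\|c\|_1\le1+\epsilon$. After normalization, they give the same mean $u$ to $\varphi$. By Jensen's inequality,
$$L(u)_{y^t}\le\ell(\lambda_y)_y+\epsilon+\delta.$$

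Applying $\underline\ell\le\alpha\underline L+\beta$ at $p^t$ yields $\gamma\le\alpha(\epsilon+\delta)$. Letting $\delta\to0$, we conclude $d+1=\Omega(s^k)$. ∎

## 4 Optimality via Planted Distributions

The values of a general surrogate need not be related to those of the target, so we must argue through its minimizers. We begin with a form of the subgradient argument of [21, 14].

**Lemma 2.** *Let $P\in\Delta_{\mathcal Y}$ and $\beta'>\beta$. Suppose that for every $A\in\mathbb R^{d\times\mathcal Y}$ and every distribution $\xi$ over reports, there is $Q\in\Delta_{\mathcal Y}$ with*
$$\operatorname{supp}Q\subseteq\operatorname{supp}P,\qquad AQ=AP,\qquad\langle Q,\ell(\xi)\rangle\ge\alpha\underline\ell(Q)+\beta'.$$
*Then no convex surrogate of dimension $d$ has an $(\alpha,\beta)$-calibrated link.*

*Proof.* Given $(L,\psi)$, let $u_t$ minimize $\langle P,L(u)\rangle+|u|^2/t$. There is a matrix $A_t$, whose column $y$ is a subgradient of $L(\cdot)_y$ at $u_t$, with $A_tP=-2u_t/t$. Choose $Q_t$ for $A_t$ and $\xi=\psi(u_t)$. Then $u_t$ also minimizes $\langle Q_t,L(u)\rangle+|u|^2/t$.

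Pass to a subsequence with $Q_t\to Q$. On $\operatorname{supp}P$ we have $0\le L(u_t)_y\le\langle P,L(0)\rangle/P_y$. Hence, for every $u$,
$$\langle Q,L(u_t)\rangle=\langle Q_t,L(u_t)\rangle+o(1)\le\langle Q,L(u)\rangle+o(1).$$
So $(u_t)$ is minimizing for $Q$. By continuity of $\underline\ell$, its target losses under $Q$ are at least $\alpha\underline\ell(Q)+\beta'-o(1)$. ∎

We will obtain $Q$ by tilting $P$ toward a random hidden report and projecting onto the constraint $AQ=AP$. The difficulty is that projection can create negative probabilities. The following result lets us control every coordinate.

**Lemma 3 (Cohen et al. [5, Lemma 1]).** *For every $B\in\mathbb R^{N\times d'}$ and $\tau>0$, there is a diagonal matrix $W$ with entries in $[0,1]$, at most $d'/\tau$ of them different from $1$, such that the orthogonal projection onto the column space of $WB$ has all diagonal entries at most $\tau$.*

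The next proposition applies to any target loss.

**Proposition 1 (Planting).** *For all $C,\alpha\ge1$ and $\gamma>0$, there are $c,N_0>0$ with the following property. Let $y(1),\dots,y(N)$ be labels, possibly repeated, with $N\ge N_0$. Give them probabilities $0<P_e\le C/N$, and let $P$ be the resulting label distribution. Let a report $X$ and a vector $z\in[-1,C]^N$ be jointly distributed, with $\mathbb Ez=0$. Suppose that*
$$\underline\ell(P)-\alpha\,\mathbb E\sum_eP_e(1+z_e)\,\ell(X)_{y(e)}\ge\beta+\gamma,\tag{3}$$
*and that, for some $\Lambda>0$ and $h=\lceil2\log_2N\rceil$,*
$$\|\langle v,z\rangle\|_h\le\sqrt{N/\Lambda}\,|v|\qquad\text{for all }v\in\mathbb R^N.\tag{4}$$
*Then every $(\alpha,\beta)$-calibrated convex surrogate has $d+1\ge c\Lambda$.*

*Proof.* Choose $\delta\in(0,1)$ with $5(1+\alpha)C^2\delta\le\gamma/2$. Suppose $N\ge1/\delta$ and $d+1\le\delta^3\Lambda/4$. We verify the hypothesis of Lemma 2 for given $A$ and $\xi$.

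Let $B$ have rows $P_e\cdot(A_{y(e)}^\top,1)\in\mathbb R^{d+1}$. Apply Lemma 3 with $\tau=(d+1)/(\delta N)$, obtaining $W$ and the projection $\Pi$. At most $\delta N$ diagonal entries of $W$ differ from $1$.

Row $e$ of $\Pi$ has squared norm $\Pi_{ee}\le\tau$, so (4) gives $\|(\Pi z)_e\|_h\le\delta/2$. By Markov's inequality and a union bound, $\max_e|(\Pi z)_e|\le\delta$ except with probability $N2^{-h}\le\delta$. Set
$$z'=\frac{W(z-\Pi z)}{1+\delta}$$
when this bound holds, and $z'=0$ otherwise.

In both cases $z'\ge-\mathbf 1$ and $B^\top z'=0$. The weights $P_e(1+z'_e)$ therefore define a random label distribution $Q$ with $AQ=AP$ and $\operatorname{supp}Q\subseteq\operatorname{supp}P$.

On the good event, $|z'_e-z_e|\le2C\delta$ wherever $W_{ee}=1$. The other indices have total probability at most $C\delta$, and there $|z'_e-z_e|\le2C$. On the bad event, $|z'_e-z_e|\le C$. Thus
$$\mathbb E\sum_eP_e|z'_e-z_e|\le5C^2\delta.$$
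Using $\mathbb Ez=0$ and $\langle P,\ell(\xi)\rangle\ge\underline\ell(P)$, we deduce from (3) that
$$\mathbb E\big[\langle Q,\ell(\xi)\rangle-\alpha\langle Q,\ell(X)\rangle\big]\ge\beta+\gamma/2.$$
Since $\underline\ell(Q)\le\langle Q,\ell(X)\rangle$, some realization of $Q$ satisfies the hypothesis of Lemma 2 with $\beta'=\beta+\gamma/2$. ∎

Levels zero and one are special because their marginal constraints are always met by a product distribution. We can therefore draw the hidden report with independent coordinates.

*Proof of Theorem 2.* The upper bounds follow from Lemma 1. For the lower bounds, we show that a witness of level $j\in\{0,1\}$ forces $\mathrm{cal}(m)=\Omega((m/\log m)^{j+1})$.

If $j=1$, let $\mu_i$ be the common marginal of variable $i$ in the witness. If $j=0$, let $\mu_i$ be uniform. In either case $\lambda_y$ has a density $g_y$ with respect to $\bigotimes_i\mu_i$, and
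$$g_y-1=\sum_{|U|>j}g_{y,U}.$$

Index labels by pairs $e=(y,t)$, where $p_y>0$ and $t$ is a transversal. Set $y(e)=y^t$ and $P_e=p_ys^{-m_0}$, so that $N=\Theta(s^{m_0})$. Draw the coordinates of $X$ independently, using $\mu_i$ in group $i$ and fixed values outside the groups. Put $z_{(y,t)}=g_y(X_t)-1$. This vector has mean zero, and the constant $C$ of Proposition 1 depends only on the witness.

As $P$ is the average of the $p^t$, concavity gives $\underline\ell(P)\ge\underline\ell(p)$. Also $\mathbb E[g_y(X_t)\ell(X)_{y^t}]=\ell(\lambda_y)_y$. Hence (3) holds.

For (4), fix $y$ and $U$. The function $g_{y,U}(X_t)$ depends on $t$ only through $t_U$, and different values of $t_U$ give orthogonal functions. Each value arises from $s^{m_0-|U|}$ transversals. By Cauchy–Schwarz,
$$\Big\|\sum_tv_{(y,t)}\,g_{y,U}(X_t)\Big\|_2=O\big(s^{(m_0-|U|)/2}\big)\,|v|.$$
Apply (1) with degree $|U|$ and $h=O(\log s)$, and sum over the boundedly many pairs $(y,U)$. Since $|U|\ge j+1$,
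$$\|\langle v,z\rangle\|_h=O\Big(\sqrt N\,\big((\log s)/s\big)^{(j+1)/2}\Big)\,|v|.$$
Proposition 1 now applies with $\Lambda=\Omega((s/\log s)^{j+1})$. ∎

## 5 Ranking, Clustering and the Potts Model

In ranking from pairwise preferences [6], a report orders $m$ items, and the label $(i,i')$ incurs loss $1$ unless $i$ precedes $i'$. In pairwise clustering, a report partitions the items, and a label demands that a given pair be together or apart, again with unit penalty. A random order, or a random partition into two parts, has expected loss $1/2$.

**Corollary 1.** *For either problem and every $\delta\in(0,1/2)$, there is $c>0$ such that the following holds for large $m$. For every convex surrogate of dimension at most $cm^2/\log^2m$ and every link, some distribution has Bayes risk at most $\delta$ and a minimizing sequence whose target losses are at least $1/2-\delta$.*

*Proof.* Since losses are at most $1$, it suffices to rule out $(\alpha,\beta)=(1/\delta,\,1/2-\delta)$. Apply Proposition 1 with $P$ uniform on all labels, so that $\underline\ell(P)=1/2$ and $N=\Theta(m^2)$.

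For ranking, draw $g_1,\dots,g_m$ independently and uniformly from $\{0,\dots,q-1\}$, where $q>1/\delta^2$. Let $X$ order the items by increasing $g_i$, and put
$$z_{(i,i')}=q\,\mathbf 1\{g_{i'}\equiv g_i+1 \bmod q\}-1.$$
The expectation in (3) equals $1/q$, because among pairs with $g_{i'}\equiv g_i+1$, only those with $g_i=q-1$ are misordered.

For clustering, draw independent uniform signs $g_i$, and let $X$ be the partition by sign. Put $z=g_ig_{i'}$ for "together" labels and $z=-g_ig_{i'}$ for "apart" labels. The expectation in (3) is $0$.

In both cases, coordinates of $z$ on different unordered pairs are orthogonal and have degree two. So (1) gives (4) with $\Lambda=\Omega(m^2/\log^2m)$. ∎

For the Potts model, let $\mathcal F$ consist of $\mathbf 1\{x_1\ne x_2\}$ and all unary indicators. The envelope $L^1$ of the pairwise factor is the total variation distance between the two marginals. The rounding of Kleinberg and Tardos [17] gives $\underline\ell\le2\underline{L^1}$, so a factor of $2$ is achievable with $(q-1)m$ outputs.

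Their gap example has $q$ variables indexed by $D$, weight $1$ on every pair, and weight $q$ on each factor $\mathbf 1\{x_i=i\}$. Every report costs at least $q-1$, while the marginals uniform on $D\setminus\{i\}$ cost $q/2$. By Theorem 2, any factor below $2-2/q$ requires $\Omega(m^2/\log^2m)$ outputs.

## 6 Beyond Quadratic Dimension

With $m^2$ outputs, a surrogate can learn which pairs of variables occur together in labels, and use this to decide what else to estimate. We show that this can save an arbitrary power of $m$ over embeddings.

### 6.1 Surrogates with two stages

Estimating one statistic given another is familiar as conditional elicitation [7]. The next lemma, proved in Appendix A, combines the two stages into a single convex loss.

**Lemma 4.** *Let $L':\mathbb R^{d_1}\to\mathbb R^{\mathcal Y}_+$ have strongly convex coordinates, and let $\theta(p)$ minimize $\langle p,L'(\cdot)\rangle$. Let $F:\theta(\Delta_{\mathcal Y})\to\mathbb R^{d_2\times\mathcal Y}$ be continuous, and set*
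$$Z(p)=\big(\theta(p),\,F(\theta(p))\,p\big).$$
*Suppose each fiber of $Z$ admits a report $x$ with $\langle p,\ell(x)\rangle<\alpha\underline\ell(p)+\beta$ for all $p$ in the fiber. Then some convex surrogate of dimension $d_1+d_2$ is $(\alpha,\beta)$-calibrated through a deterministic link.*

### 6.2 Parity factors

**Construction 2.** Let $B_1,\dots,B_r\subseteq[a]$ be sets of size $b\ge1$, with each $i\in[a]$ lying in exactly $\kappa$ of them. Put $\rho=a/b=r/\kappa$, and let $J$ be the least number of these sets that cover $[a]$.

Take $D=\{\pm1\}^a$. Call $(x_1,\dots,x_r)\in D^r$ *coherent* if there is $g\in\{\pm1\}^a$ with $x_w(i)=g(i)$ whenever $i\in B_w$. The family has two factors $f_\sigma$, for $\sigma=\pm1$. The factor $f_\sigma$ is $0$ on coherent tuples with $\prod_ig(i)=\sigma$, and $1$ otherwise.

The number $\rho$ is the fractional cover number of the set system, which also governs the size of database joins [2]. Embeddings must pay for an integral cover, while convex surrogates pay essentially for the fractional one.

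**Proposition 2.** *For this family and $\beta\in(0,1/2)$:*

1. *$\mathrm{emb}(m)=\Omega(m^J)$ for every $\alpha$;*
2. *$\mathrm{cal}(m)=\Omega(m^\rho/\log^am)$ for every $\alpha$;*
3. *for every $\eta>0$ and all sufficiently large $\alpha$, dimension $O((m^2+m^{\rho+\eta})\log m)$ suffices for $(\alpha,\beta)$-calibration with a deterministic link.*

*Proof of parts 1 and 2.* For part 1, take $r$ variables, and let $p$ be uniform on the two labels $(f_\sigma,(1,\dots,r))$. Since $f_++f_-\ge1$, we have $\underline\ell(p)\ge1/2$.

To define $\lambda_\sigma$, draw $g$ uniformly subject to $\prod_ig(i)=\sigma$, and let $x_w$ equal $g$ on $B_w$ and $1$ elsewhere. Any $J-1$ variables miss a coordinate of $g$, so their joint law does not depend on $\sigma$. Moreover $f_\sigma$ vanishes under $\lambda_\sigma$. Using $\lambda_+$ for labels outside the support of $p$, we obtain a witness of level $J-1$, and Theorem 1 applies.

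For part 2, let $s=\lfloor(m/r)^{1/b}\rfloor$, and use one variable for each pair $(w,t')$ with $w\in[r]$ and $t'\in[s]^{B_w}$. For $\sigma=\pm1$ and $t\in[s]^a$, take the label that applies $f_\sigma$ to the variables $(w,t_{B_w})$, $w\in[r]$. Let $P$ be uniform on these $N=2s^a$ labels. Again $\underline\ell(P)\ge1/2$.

Draw independent uniform signs $g(i,t_i)$ for $i\in[a]$ and $t_i\in[s]$. Let $X$ give the variable $(w,t')$ the coordinates $g(i,t'_i)$ for $i\in B_w$, and $1$ elsewhere. Put $z_{(\sigma,t)}=\sigma\prod_ig(i,t_i)$.

The expectation in (3) is zero. Also $\langle v,z\rangle$ has degree at most $a$ and $L_2$ norm at most $\sqrt2\,|v|$. By (1), Proposition 1 applies with $\Lambda=\Omega(s^a/\log^as)$. ∎

### 6.3 A surrogate that pays for the fractional cover

The bits of a good report rarely change along a random walk on co-occurring variables. We may therefore replace each bit by its average over a short walk. After this averaging, the labels can be compressed to about $m^\rho$ dimensions. The use of short walks is inspired by Arora, Barak and Steurer [1], and the entropy calculation is classical [16].

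We need two further results.

- **Finner's inequality [11].** If each $i\in[a]$ lies in exactly $\kappa$ of the sets $B_w$, and $\pi_w\ge0$ is a function of the coordinates $\mathbf n_{B_w}$ of a finite product set, then
$$\sum_{\mathbf n}\prod_w\pi_w(\mathbf n_{B_w})^{1/\kappa}\le\prod_w\Big(\sum_{\mathbf n_{B_w}}\pi_w(\mathbf n_{B_w})\Big)^{1/\kappa}.$$
- **Gordon's theorem [15].** Let $G$ be a standard Gaussian matrix with $d_2$ rows. Let $U$ be a closed set of unit vectors with Gaussian width $\omega=\mathbb E\max_{v\in U}\langle g,v\rangle$. With probability at least $1-e^{-t^2/2}$, every $v\in U$ satisfies $|Gv|\ge\sqrt{d_2-1}-\omega-t$.

*Proof of Proposition 2, part 3.* Put $\delta=\beta/4$ and $\eta'=\eta/a$. Choose a large integer $T$, and then a small $\epsilon\in(0,1/2)$, such that $(r^2+1)\epsilon<\beta/2$ and, for all large $m$,
$$a\Big(8rT\epsilon+\frac{4r^2}{\eta'T}+\frac{r}{\eta'\ln m}\Big)\le\delta.\tag{5}$$
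We prove the claim for $\alpha\ge1/\epsilon$.

*Step 1: pair statistics.* For a random label $y=(f_\sigma,S)\sim p$, let $\theta=\Theta p\in\mathbb R^{r^2m^2}$ list the laws of $(S_w,S_{w'})$ for all $w,w'\in[r]$. This is the minimizer of the expected squared loss $L'(\theta)_y=|\theta-\Theta_y|^2$.

Let $\hat p$ be the mixture of $p$ with the uniform label distribution, with weight $\epsilon$ on the latter. If $\Theta p'=\theta$, then any nonnegative function of a pair $(S_w,S_{w'})$ has expectation under $p'$ at most twice its expectation under $\hat p$.

*Step 2: random walks.* For $i\in[a]$, let $\mathcal N_i=\{(w,v):i\in B_w,\ v\in[m]\}$, and write $n_w(y)=(w,S_w)$. Draw $y\sim\hat p$, and draw $w,w'$ independently and uniformly among the $\kappa$ arguments whose sets contain $i$. The symmetric law of $(n_w(y),n_{w'}(y))$ defines a stationary Markov chain $Y_0,Y_1,\dots$ on $\mathcal N_i$.

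Its transition matrix $M_i$ depends only on $\theta$, and each state has stationary mass at least $\epsilon/(\kappa m)$. Define
$$K_i=\frac1T\sum_{t=0}^{T-1}M_i^t,\qquad K_i'=\frac1T\sum_{t=1}^{T}M_i^t.$$
Writing $H_t$ for the conditional entropy of $Y_t$ given $Y_0$, we have
$$\mathbb E\,\mathrm{KL}\big(M_i^t(Y_1,\cdot)\,\|\,M_i^{t+1}(Y_0,\cdot)\big)=H_{t+1}-H_t.$$
These terms telescope to $H_T\le\ln(rm)\le2\ln m$. By joint convexity of relative entropy,
$$\mathbb E\,\mathrm{KL}\big(K_i(Y_1,\cdot)\,\|\,K_i'(Y_0,\cdot)\big)\le\frac{2\ln m}{T}.\tag{6}$$

Fix an argument $w(i)$ with $i\in B_{w(i)}$, and define the truncated distribution
$$k_{i,y}(n)=\min\Big\{K_i(n_{w(i)}(y),n),\ \ m^{\eta'}\min_{w:\,i\in B_w}K_i'(n_w(y),n)\Big\}.$$
Any two distributions $\mu,\mu'$ satisfy
$$\mu\{\mu>m^{\eta'}\mu'\}\le\frac{\mathrm{KL}(\mu\|\mu')+1}{\eta'\ln m},$$
because the negative terms of the relative entropy sum to at least $-1$. Apply this for each $w$. Each pair $(w,w(i))$ has probability $\kappa^{-2}$ in (6). By Step 1, whenever $\Theta p'=\theta$,
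$$\mathbb E_{y\sim p'}\Big[1-\sum_nk_{i,y}(n)\Big]\le\frac{4r^2}{\eta'T}+\frac{r}{\eta'\ln m}.\tag{7}$$

*Step 3: features.* For $\mathbf n=(\mathbf n_1,\dots,\mathbf n_a)\in\prod_i\mathcal N_i$, put
$$\Phi_y(\mathbf n)=\prod_ik_{i,y}(\mathbf n_i),\qquad\pi_w(\mathbf n_{B_w})=\sum_{v\in[m]}\prod_{i\in B_w}K_i'((w,v),\mathbf n_i).$$
Each $\pi_w$ has total mass $m$. Bounding the minimum over $w$ by a geometric mean gives $\Phi_y(\mathbf n)\le m^\eta\prod_w\pi_w(\mathbf n_{B_w})^{1/\kappa}$ for every $y$. By Finner's inequality, the function $\pi=\max_y\Phi_y+(\kappa m)^{-a}$ has total mass at most
$$R:=m^{\rho+\eta}+1.$$

Let $V(\theta)$ be the matrix whose column $y=(f_\sigma,S)$ is $V_y=\sigma\Phi_y/\sqrt\pi$. Then $|V_y|^2\le\sum_{\mathbf n}\Phi_y(\mathbf n)\le1$.

The map $V$ is $m^{O(1)}$-Lipschitz on $\Theta(\Delta_{\mathcal Y})$. Indeed, $T$ and $a$ are constants, minima and maxima preserve Lipschitz bounds, and we only divide by, or take square roots of, quantities that are at least $m^{-O(1)}$.

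*Step 4: compression.* We claim there is a matrix $G$ with $d_2=O((m^2+R)\log m)$ rows such that, for all $\theta,p,p'$,
$$GV(\theta)(p-p')=0\quad\Longrightarrow\quad|V(\theta)(p-p')|\le2\delta/\sqrt R.\tag{8}$$

Take $G$ Gaussian. For a fixed $\theta_0$, consider the vectors $v=V(\theta_0)(p-p')$ with $|v|\ge\delta/\sqrt R$. Their normalizations form a set of Gaussian width at most
$$\frac{\sqrt R}{\delta}\,\mathbb E\max_{y,y'}\langle g,V_y-V_{y'}\rangle=O(\sqrt{R\log m}).$$
Choose $d_2$ so that this is at most $\sqrt{d_2}/4$. By Gordon's theorem, all these vectors satisfy $|Gv|\ge|v|$, except with probability $e^{-d_2/32}$.

A net of $\Theta(\Delta_{\mathcal Y})$ with any fixed inverse-polynomial precision has $\exp(O(m^2\log m))$ points. By a union bound, some $G$ has the above property at every net point and has operator norm at most $m^{a+\rho+\eta+3}$.

Now suppose $GV(\theta)(p-p')=0$, and form $v$ using the net point $\theta_0$ nearest to $\theta$. For a fine enough net, the Lipschitz bound makes both $|v-V(\theta)(p-p')|$ and $|Gv|$ less than $\delta/\sqrt R$. Hence $|v|<\delta/\sqrt R$, and (8) follows.

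*Step 5: decoding.* We apply Lemma 4 with $F(\theta)=GV(\theta)$. If every distribution in a fiber of $Z$ has Bayes risk above $\epsilon$, any report will do, since $\alpha\epsilon\ge1$. Otherwise, take $p$ in the fiber and $x$ with $\langle p,\ell(x)\rangle\le\epsilon$. We show that $\langle p',\ell(x)\rangle<\beta$ for every $p'$ in the fiber.

For $n=(w,v)\in\mathcal N_i$, write $x[i,n]=x_v(i)$. Define
$$\chi_y=\sigma\prod_ix[i,n_{w(i)}(y)],\qquad e_x(\mathbf n)=\sqrt{\pi(\mathbf n)}\,\prod_ix[i,\mathbf n_i].$$
Then $|e_x|\le\sqrt R$, and
$$\langle V_y,e_x\rangle=\sigma\prod_i\sum_nk_{i,y}(n)\,x[i,n].$$

Under $\hat p$, the tuple $x_S$ is incoherent with probability at most $2\epsilon$. One step of the stationary chain therefore changes the bit $x[i,\cdot]$ with probability at most $2\epsilon$. Under $p'$, the law of $n_{w(i)}(y)$ is at most $2\kappa$ times the stationary law. So a draw from $K_i(n_{w(i)}(y),\cdot)$ changes the bit with probability at most $4rT\epsilon$.

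Compare the two products factor by factor, noting that all factors lie in $[-1,1]$. By (5) and (7),
$$\mathbb E_{y\sim p'}\big|\chi_y-\langle V_y,e_x\rangle\big|\le\delta.$$
The same bound holds for $p$. Together with (8), this gives
$$\mathbb E_{p'}\chi_y\ge\mathbb E_p\chi_y-4\delta\ge1-2\epsilon-4\delta.$$

Finally, a tuple is incoherent only if some two arguments disagree on a shared coordinate. For each pair of arguments, this probability is determined by $\theta$ and is at most $\epsilon$. A coherent tuple has loss $(1-\chi_y)/2$. Therefore
$$\langle p',\ell(x)\rangle\le r^2\epsilon+\epsilon+2\delta<\beta.\qquad∎$$

*Proof of Theorem 3.* For part 1, we may assume $J\ge2$. Index both the coordinates and the sets by the nonzero vectors of $\mathbb F_2^J$, and let $B_w=\{i:\langle w,i\rangle=1\}$. Then $a=r=2^J-1$ and $b=\kappa=2^{J-1}$, so $\rho<2$. Any $J-1$ vectors have a common nonzero orthogonal vector, so a cover needs $J$ sets. Apply Proposition 2 with $\eta=2-\rho$.

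For part 2, write $\rho=a/b$ and apply Proposition 2 to the system of all $b$-element subsets of $[a]$. ∎

## 7 Conclusions

For factor losses, the best worst-case guarantee available below nearly quadratic dimension is that of one explicit polyhedral surrogate. Just above quadratic dimension, general convex surrogates can outperform all embeddings.

Three questions remain open. First, we do not know whether the logarithms in Theorem 2 are necessary. Second, for guarantees of order at least three we have no general formula for the exponent of $\mathrm{cal}$. Theorem 3 shows that the exponents are dense in $[2,\infty)$, but does not identify which numbers occur. Third, our lower bounds use labels that supervise a few variables at a time, and distributions chosen with knowledge of the surrogate. It would be useful to find the corresponding thresholds for fully annotated labels, or under natural noise conditions.

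## Appendix A: Existence of a Two-Stage Surrogate

*Proof of Lemma 4.* Strong convexity makes $\theta$ continuous, so $Z$ is continuous. Say that $x$ *serves* $p$ if $\langle p,\ell(x)\rangle<\alpha\underline\ell(p)+\beta$.

For each $x$, the points of $Z(\Delta_{\mathcal Y})$ whose whole fiber is served by $x$ form a relatively open set, since its complement is the image of a compact set. These sets cover the compact set $Z(\Delta_{\mathcal Y})$. By the Lebesgue number lemma, there is $\delta>0$ such that, for every $u$, a single report $\psi(u)$ serves all $p$ with $|Z(p)-u|\le\delta$. It remains to build a convex surrogate whose minimizing sequences for $p$ are eventually within $\delta$ of $Z(p)$.

Choose a smooth, compactly supported $\tilde F$ on $\mathbb R^{d_1}$ whose columns are within $\delta/4$ of those of $F$ on $\theta(\Delta_{\mathcal Y})$. Fix $B>2\sup_{\theta,y}|\tilde F(\theta)_y|$, and let
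$$H(v)=\max_{|c|\le B}\big(\langle c,v\rangle-|c|^2/2\big).$$
This is the Huber function, equal to $|v|^2/2$ for $|v|\le B$. For $\nu>0$, define
$$L(\theta,\zeta)_y=L'(\theta)_y+\nu H\big(\zeta-\tilde F(\theta)_y\big).$$

Take $\mu>0$ such that each $L'(\theta)_y-\mu|\theta|^2$ is convex. The second derivatives of $\tilde F$ are bounded. So for small $\nu$, the function $L'(\theta)_y+\nu\langle c,\zeta-\tilde F(\theta)_y\rangle$ is jointly convex for every $|c|\le B$. As a maximum of convex functions, $L(\cdot)_y$ is convex. It is also nonnegative and coercive.

Fix $p$. For each $\theta$, the expected Huber term is quadratic near $\zeta=\tilde F(\theta)p$ and has its unique minimum there, of value at most $\nu B^2/2$. Every minimizer of $\langle p,L(\cdot)\rangle$ therefore satisfies
$$\zeta=\tilde F(\theta)p,\qquad\mu|\theta-\theta(p)|^2\le\nu B^2/2.$$
For small $\nu$, independent of $p$, all minimizers lie within $\delta/2$ of $Z(p)$. By coercivity, every minimizing sequence approaches the set of minimizers. ∎

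## Appendix B: Deterministic Links

**Proposition 3.** *If $(\alpha,\beta)$ has order $k$ and $\beta'>\beta$, then some convex surrogate of dimension $O(m^k\log m)$ is $(\alpha,\beta')$-calibrated through a deterministic link.*

*Proof.* Let $L=L^k$, of dimension $d$, and take $\psi$ from the proof of Lemma 1. Choose $\delta\in(0,1/2)$ with $(2\alpha+3)\delta<\beta'-\beta$. Let $L'(\theta)_y=L(\theta)_y+\mu|\theta|^2$, where $\mu>0$ and $\mu\max_x|\varphi_k(x)|^2\le\delta$. Comparing with an embedded optimal report shows that $\langle p,L(\theta(p))\rangle\le\underline\ell(p)+\delta$.

Triangulate a cube containing $\theta(\Delta_{\mathcal Y})$ so finely that each coordinate of $L$ varies by at most $\delta$ on each simplex. By Hoeffding's inequality, the value of $\psi$ at each vertex can be replaced by a distribution on $K=O(\log m)$ reports while changing each loss coordinate by at most $\delta$. Linear interpolation then gives a continuous family of distributions $\xi(\theta)$, each supported on at most $(d+1)K$ reports, with
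$$\ell(\xi(\theta))\le\alpha L(\theta)+\big(\beta+(\alpha+1)\delta\big)\mathbf 1.$$

Fix an order on the reports, lay the masses of $\xi(\theta)$ along $[0,1]$ in that order, and cut $[0,1]$ into $d_2=\lceil(d+1)K/\delta\rceil$ equal intervals. Let each row of $F(\theta)$ be the average loss vector on one interval. Then $F$ is continuous, and its rows average to $\ell(\xi(\theta))$.

All but a $\delta$ fraction of the intervals contain a single report. Among these, choose the one with the smallest entry of $F(\theta(p))p$, and let $x$ be its report. This choice depends only on $Z(p)$, and
$$\langle p,\ell(x)\rangle\le\frac{\langle p,\ell(\xi(\theta(p)))\rangle}{1-\delta}\le\alpha\underline\ell(p)+\beta+(2\alpha+3)\delta<\alpha\underline\ell(p)+\beta'.$$
Lemma 4 completes the proof. ∎
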